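# Learning Task Correlations Undoes Conservative Priors in Safe Multi-Task Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Bayesian optimization relies on a Gaussian process whose hyperparameters are rarely known. They are therefore chosen conservatively, with a short lengthscale and a large signal variance. Multi-task methods add simulators to such a model and learn their correlation with the real system. We ask whether a kernel that is safe for one task remains safe after this step, and show that it does not: the hyperparameter posterior converts the safety margin into correlation. Suppose that the lengthscale of a Matérn-$\nu$ kernel is too short by a factor $q$ and that observations are exact. Then the learned model asymptotically understates its squared error at distant inputs by a factor of at least $q^{2\nu}-1$. This holds for any number and quality of simulators, however far the signal variance is increased. For two tasks, we determine the learned correlation exactly, also under noise. For many tasks, the likelihood introduces a spurious common factor whose signs solve a maximum cut problem, so maximum likelihood estimation of a correlation matrix is NP-hard. Finally, we give a closed-form error bound that is valid for every conservative kernel.

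## 1. Introduction

Bayesian optimization (BO) tunes expensive systems with the help of a Gaussian process (GP) surrogate. Cheap simulators can be included as supplementary tasks, which are coupled to the main task by a correlation matrix (Bonilla et al., 2007; Swersky et al., 2013). This is especially attractive under safety constraints, because a simulator can vouch for inputs far from all real measurements (Li et al., 2025).

Safe BO evaluates only inputs that are certified by a uniform error bound (Srinivas et al., 2010; Sui et al., 2015). Such bounds presuppose a suitable kernel, and heuristic choices can cause violations (Fiedler et al., 2024). For a single task, Capone et al. (2022) showed that a short lengthscale with an enlarged variance dominates the posterior variances of longer lengthscales. Lübsen et al. (2024) carried their robust bounds over to an unknown correlation matrix, whose confidence region is computed by Markov chain Monte Carlo (MCMC). Lübsen and Eichler (2025) developed this approach further. The Bayesian guarantees of both works require the correct base kernel. In the experiments of Lübsen et al. (2024), the base kernel is instead tuned until single-task optimization is safe, and the correlation is learned afterwards. Whether single-task safety survives this procedure appears not to have been asked.

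Related effects are known. An estimated signal variance compensates for a wrong Matérn lengthscale (Zhang, 2004) and can make a GP overconfident (Karvonen et al., 2020). Here, however, the variance is fixed on purpose. Hvarfner et al. (2026) trace poor correlation estimates to small samples and standardization, and their remedies include common inputs and nonnegative correlations. The effect studied here persists with common inputs and unlimited data, and for two tasks we show that it persists with nonnegative correlations as well. The closest mathematical work is that of Améndola and Zwiernik (2021). They describe the multiple modes of the correlation likelihood for two variables, for equicorrelation models, and for three variables whose sample covariance is a multiple of the identity.

**Contribution.** We prove a finite-sample inequality, valid for every kernel and any number of tasks, which limits the margin that survives learning the correlation (Lemma 2). It yields a sharp lower bound on the resulting overconfidence (Theorem 4). We then determine what is learned instead of the true correlation, for two tasks with or without noise (Theorem 5) and for many tasks (Theorem 6). The latter implies that maximizing the likelihood and sampling the posterior are NP-hard (Corollary 7), which is new to our knowledge. Finally, Theorem 8 gives a valid bound that needs neither the correct base kernel nor MCMC.

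## 2. Fundamentals

We consider tasks $\boldsymbol f=[f_1,\dots,f_u]^T$ on $\mathbb R^d$, with $u\ge2$. The main task $f_1$ may be evaluated only where $f_1(x)\le T$, whereas the supplementary tasks are unconstrained. Unless stated otherwise, all tasks are observed exactly at distinct inputs $x_1,\dots,x_n$, and the values are collected in $Y\in\mathbb R^{n\times u}$. The standard normal distribution function is denoted by $\Phi$.

### 2.1 Gaussian Processes

Let $k$ be a strictly positive definite kernel with Gram matrix $K$. Modeling each task separately gives the posterior means and the variance

$$\boldsymbol\mu_n(x)=Y^TK^{-1}\boldsymbol k(x),\qquad \sigma_n^2(x)=k(x,x)-\boldsymbol k(x)^TK^{-1}\boldsymbol k(x),$$

where $\boldsymbol k(x)=[k(x_i,x)]_{i=1}^n$. We call $k$ *conservative* for the true kernel $k_0$ if $k-k_0$ is positive semidefinite. Every linear combination of function values then has at most the variance that the model assigns to it. Hence, for fixed training inputs and $m$ test inputs $z_j$, a union bound gives

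$$\mathbb P\big(|f_1(z_j)-\mu_{n,1}(z_j)|\le\beta^{1/2}\sigma_n(z_j)\ \ \forall j\big)\ge1-\delta,\qquad \beta=2\log(m/\delta). \tag{1}$$

The size of the margin can be read from the data. By the Cholesky factorization of $K$,

$$S:=\frac1nY^TK^{-1}Y=\frac1n\sum_{i=1}^n\boldsymbol e_i\boldsymbol e_i^T,\qquad \boldsymbol e_i=\frac{\boldsymbol f(x_i)-\boldsymbol\mu_{i-1}(x_i)}{\sigma_{i-1}(x_i)}. \tag{2}$$

Thus $S_{tt}$ is the mean squared standardized prediction error for task $t$. It is close to one for a calibrated model and small for a very conservative one.

### 2.2 Multi-Task Gaussian Processes

The multi-task model has the kernel $\Sigma\,k$, where $\Sigma$ belongs to the set $\mathcal C$ of positive definite matrices with unit diagonal. Write

$$\Sigma=\begin{bmatrix}1&c^T\\c&\Gamma\end{bmatrix},\qquad b=\Gamma^{-1}c,\qquad a=\begin{bmatrix}1\\-b\end{bmatrix},\qquad v=1-b^T\Gamma b .$$

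Under this model, $a^T\boldsymbol f$ has the kernel $vk$ and is independent of the supplementary tasks. Once these have been evaluated at a test input $x$, the posterior of the main task therefore satisfies

$$f_1(x)-\mu_\Sigma(x)=a^T\big(\boldsymbol f(x)-\boldsymbol\mu_n(x)\big),\qquad \sigma_\Sigma^2(x)=v\,\sigma_n^2(x). \tag{3}$$

By (2) and (3), the multi-task counterpart of $S_{11}$ is

$$\kappa(\Sigma)=a^TSa/v .$$

**Learning the correlation.** Following Lübsen et al. (2024), we use the LKJ hyperprior $p(\Sigma)\propto(\det\Sigma)^{\eta-1}$ with $\eta>0$ (Lewandowski et al., 2009). The hyperposterior $\Pi_n$ has a density proportional to

$$p(\Sigma)\,e^{-nL(\Sigma)/2},\qquad L(\Sigma)=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S). \tag{4}$$

## 3. Failure of Uniform Error Bounds for Learned Source Correlation

We study a model that is correct except for its conservative base kernel.

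**Assumption 1.** *The function $\boldsymbol f$ is a sample of a centered GP with kernel $R\,k_0$. Here $R\in\mathcal C$, and $k_0$ is a Matérn kernel with smoothness $\nu>0$, unit variance and lengthscale $\vartheta_0$. The model uses the Matérn kernel $k$ with the same smoothness, lengthscale $\vartheta_0/q$ for some $q>1$, and variance $\sigma_f^2\ge q^d$.*

The ratio of the two spectral densities is

$$\frac{\hat k_0(\omega)}{\hat k(\omega)}=\tau\left(\frac{2\nu q^2+\vartheta_0^2|\omega|^2}{2\nu+\vartheta_0^2|\omega|^2}\right)^{\nu+d/2},\qquad \tau:=\frac{1}{\sigma_f^2q^{2\nu}}<1. \tag{5}$$

It decreases from $q^d/\sigma_f^2\le1$ to $\tau$, so $k$ is conservative. The factor $q^d$ is the one in Lemma 3.3 of Capone et al. (2022). In particular, (1) holds, and so does its multi-task version with $\Sigma=R$. Any failure is thus caused by learning $\Sigma$.

Our first result does not need Assumption 1, or any other assumption on the origin of the data.

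**Lemma 2.** *Let $S\succ0$, $\varepsilon\in(0,1)$ and $n\varepsilon>4\eta$. For every supplementary task $t\ge2$,*

$$\Pi_n\big(\kappa(\Sigma)+S_{tt}\le1-\varepsilon\big)\le2\exp\big(-\varepsilon(n\varepsilon-4\eta)/16\big).$$

*The bound remains valid if the hyperposterior also uses further observations of the supplementary tasks.*

**Proof.** See Appendix A. ∎

The bound depends neither on the kernel nor on $u$. If the kernel overstates the prediction variance of one simulator by a factor of 100, a margin of at most about one percent is left for the main task. The next lemma shows that $S$ measures the margin at the highest frequencies, where by (5) it is largest. It is a version of the consistency result of Zhang (2004) for adaptively chosen inputs.

**Lemma 3.** *Let Assumption 1 hold. Let the inputs lie in a bounded set $\mathcal X_0$, and let each $x_i$ be a possibly randomized function of $\boldsymbol f(x_1),\dots,\boldsymbol f(x_{i-1})$. Then $S\to\tau R$ almost surely.*

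**Proof.** See Appendix B. ∎

By (3), the learned factor $v$ multiplies the posterior variance at every input, including distant ones where the margin was much smaller. This leads to the main result.

**Theorem 4.** *In the setting of Lemma 3, draw $\Sigma$ from $\Pi_n$ and evaluate the supplementary tasks at test inputs $z_1,\dots,z_m$. For $\beta>0$, let $P_n$ be the limit of*

$$\mathbb P\big(|f_1(z_j)-\mu_\Sigma(z_j)|\le\beta^{1/2}\sigma_\Sigma(z_j)\ \ \forall j\big)$$

*as the distances of the test inputs from $\mathcal X_0$ and from each other tend to infinity. Then, for every $u\ge2$ and $R\in\mathcal C$,*

$$\limsup_{n\to\infty}P_n\le\Big(1-2\Phi\big(-\sqrt{\beta/\Omega}\,\big)\Big)^m,\qquad \Omega=(1-\tau)q^{2\nu}=q^{2\nu}-\sigma_f^{-2}. \tag{6}$$

*Equality holds for $u=2$, $R=I$ and $\tau\le1/2$. If $\Omega>1$ and $\beta=2\log(m/\delta)$ as in (1), the right-hand side tends to zero as $m\to\infty$.*

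**Proof.** Fix $n$ and let the distances grow. Then $\boldsymbol\mu_n(z_j)\to0$ and $\sigma_n^2(z_j)\to\sigma_f^2$ almost surely. The Gaussian vectors $\boldsymbol f(z_j)\sim\mathcal N(0,R)$ become independent of each other and of any fixed finite set of values of $\boldsymbol f$. Every bounded function of $\boldsymbol f$ is an $L^1$ limit of functions of finitely many values, so they also become independent of the data and of $\Sigma$. By (3),

$$P_n=\mathbb E\Big(1-2\Phi\big(-\sqrt{\beta/\Omega_n}\,\big)\Big)^m,\qquad \Omega_n=\frac{a^TRa}{v\,\sigma_f^2}.$$

Lemma 3 gives $a^TSa/(\tau a^TRa)\to1$ uniformly in $a$, and hence $\Omega_n=(1+o(1))\,q^{2\nu}\kappa(\Sigma)$. Since $S_{22}\to\tau$, Lemma 2 gives $\kappa(\Sigma)\ge1-\tau-o_{\mathbb P}(1)$. This proves (6).

For $u=2$, $R=I$ and $\tau\le1/2$, Theorem 5 below gives $\Sigma_{12}^2\to1-2\tau$. Thus $\kappa(\Sigma)\to\tau(2-2\tau)/(2\tau)=1-\tau$, and equality follows. The last claim holds because $m\,\Phi(-\sqrt{\beta/\Omega})=m^{1-1/\Omega-o(1)}$. ∎

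Note that $\Omega$ increases with $\sigma_f^2$, so a larger signal variance cannot restore safety. Neither can better simulators, since (6) holds for all $R$.

## 4. Limit of the Learned Correlation

For two tasks, the limit can be determined exactly, also for noisy observations.

**Theorem 5.** *Let Assumption 1 hold with $u=2$ and $R_{12}=r\in[0,1)$. Use the LKJ hyperprior or its restriction to positive correlations. Consider either of the following cases:*

*(a) The observations are exact and chosen as in Lemma 3. Set $\alpha=0$.*

*(b) Both tasks are observed at independent uniform inputs from a cube, with independent Gaussian noise of known variance $\varsigma^2>0$, which is included in the likelihood. Set $\alpha=d/(2\nu+d)$.*

*Then the hyperposterior of $|\Sigma_{12}|$ concentrates, in probability, at the largest solution $\rho_*\in[0,1)$ of*

$$\rho=\tau r+(1-\tau)\tanh\big((2-\alpha)\operatorname{artanh}\rho\big). \tag{7}$$

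*If $r>0$, then $\Sigma_{12}$ itself concentrates at $\rho_*$, and $\rho_*>r$. If $r=0$, then $\rho_*>0$ exactly when $\tau<(1-\alpha)/(2-\alpha)$. As $\tau\to0$, we have $1-\rho_*\sim\tau(1-r)$.*

**Proof.** See Appendix C. ∎

For $\alpha=0$, equation (7) is the classical cubic likelihood equation (see Améndola and Zwiernik, 2021), and $r=0$ gives $\rho_*^2=(1-2\tau)_+$. Noise only moves the threshold for a spurious correlation from $1/2$ to $2\nu/(4\nu+d)$. If the supplementary values at the test inputs are exact, the argument for Theorem 4 also applies in case (b). It gives equality in (6), with $\Omega$ replaced by

$$q^{2\nu}\,\tau\,\frac{1-2r\rho_*+\rho_*^2}{1-\rho_*^2}=(1+o(1))\,q^{2\nu}\qquad(\tau\to0).$$

These results do not contradict the theorem of Lübsen et al. (2024), which assumes $k=k_0$. They show that a confidence region for $\Sigma$ cannot replace that assumption. When the hyperposterior concentrates at a wrong value, the smallest admissible variance factor $\gamma$ in their bound tends to one. Their additional term for the posterior mean, which is omitted in their experiments, grows like $\sqrt n$ and eventually rejects any given distant input.

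With many tasks, a much smaller margin already changes the learned matrix. By Lemma 3 and Laplace's method, $\Pi_n$ concentrates on the minimizers of $L$ for $S=\tau R$. We now describe these minimizers for any $\tau\in(0,1)$. Define

$$\theta=\frac{1-\tau}{\tau},\qquad \zeta=\frac1{\theta\sqrt u},\qquad Q(s)=s^TR^{-1}s\quad\text{for }s\in\{\pm1\}^u .$$

**Theorem 6.** *Let $S=\tau R$ with $R\in\mathcal C$.*

*(a) If $\theta\le0.6/\sqrt u$, then $L$ has a unique minimizer on $\mathcal C$, and it solves a convex program.*

*(b) For each $\Lambda\ge1$ there are constants $C_0,C$ with the following property. Suppose that $\Lambda^{-1}I\preceq R\preceq\Lambda I$ and $\theta\ge C_0\sqrt{(\log u)/u}$. Let $\Sigma\in\mathcal C$ satisfy $L(\Sigma)\le\min_{\mathcal C}L+\varepsilon$ with $\varepsilon\in[0,1]$, and set $\xi=\zeta+\sqrt\varepsilon$. Then $|\kappa(\Sigma)-1|\le C\xi$, and some $s\in\{\pm1\}^u$ satisfies*

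$$\big\|\Sigma-\tau R-(1-\tau)ss^T\big\|_F\le C\zeta\xi\,(1-\tau)u,\qquad Q(s)\le(1+C\xi^2)\min Q .$$

**Proof.** See Appendix D. ∎

Since $\|ss^T\|_F=u$, the error is small relative to the rank-one term. The likelihood thus assigns the surplus variance to one common factor that is absent from the data. Choosing the signs of this factor is a maximum cut problem.

**Corollary 7.** *There is an $\varepsilon_0>0$ such that the following holds for every fixed rational $\tau\in(0,1)$. Given $S=\tau R$ with rational $R\in\mathcal C$ and $\frac12I\preceq R\preceq2I$, it is NP-hard to find $\Sigma\in\mathcal C$ with $L(\Sigma)\le\min_{\mathcal C}L+\varepsilon_0$. For $\eta=1$ and $n=u^3$, no randomized polynomial-time algorithm samples $\Pi_n$ within total variation distance $1/2$ for all such $S$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof.** See Appendix E. ∎

## 5. Safe Multi-Task Bayesian Optimization with Conservative Kernels

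Learning a covariance matrix with a free diagonal does not remove the problem, because its maximum likelihood estimate $S$ has $\kappa=1$. Both likelihoods compare the unexplained part of the main task with the number $n$ of observations. It should instead be compared with the observed size $nS_{11}$ of the main task.

Write $Y=[\boldsymbol y,F]$, where $\boldsymbol y$ is the first column, and assume that $W=F^TK^{-1}F$ is invertible. Let $\boldsymbol d(x)$ contain the supplementary entries of $\boldsymbol f(x)-\boldsymbol\mu_n(x)$. We use the universal kriging predictor with the simulators as regressors, in the spirit of Kennedy and O'Hagan (2000):

$$\hat b=W^{-1}F^TK^{-1}\boldsymbol y,\qquad \hat\mu(x)=\mu_{n,1}(x)+\hat b^T\boldsymbol d(x).$$

Only the variance is changed. With $\ell=\log(4/\delta)$, let

$$n_{\rm eff}=nS_{11}-5\sqrt{\ell\,nS_{11}}-u,\qquad \bar v=\min\Big\{1,\frac{(\boldsymbol y-F\hat b)^TK^{-1}(\boldsymbol y-F\hat b)}{n_{\rm eff}}\Big\},$$

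where $\bar v=1$ if $n_{\rm eff}\le0$. Set $\hat\sigma^2(x)=\bar v\,\big(\sigma_n^2(x)+\boldsymbol d(x)^TW^{-1}\boldsymbol d(x)\big)$.

**Theorem 8.** *Let $\boldsymbol f$ be a sample of a centered GP with kernel $R\,k_0$, for any $R\in\mathcal C$ and any $k_0$ for which $k$ is conservative. Let the training inputs be fixed. The test inputs may depend on the supplementary tasks. With $\beta=2\log(2m/\delta)$,*

$$\mathbb P\big(|f_1(z_j)-\hat\mu(z_j)|\le\beta^{1/2}\hat\sigma(z_j)\ \ \forall j\le m\big)\ge1-\delta .$$

*If Assumption 1 holds and the training inputs are bounded, then $\hat\sigma(x)/\sigma_R(x)\to1$ in probability for each fixed $x$ that is not a training input.*

**Proof.** See Appendix F. ∎

The inputs with $\hat\mu(z_j)+\beta^{1/2}\hat\sigma(z_j)\le T$ therefore form a valid safe set. Asymptotically, the standard deviation equals that of the same conservative model supplied with the true correlation matrix.

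## 6. Numerical Results

The table evaluates the limiting formulas, without simulation, for $\nu=5/2$, $d=1$ and $\sigma_f^2=q$. We take $\beta=4$, as in the experiments of Lübsen et al. (2024). The nominal probability that the error bound fails at a given input is then $0.046$.

| $q$ | $\tau$ | $\rho_*$ for $r=0$, exact | $\rho_*$ for $r=0$, noisy | $\Omega$ | Failure probability by (6), at least |
|---|---|---|---|---|---|
| 1.25 | 0.262 | 0.69 | 0.66 | 2.25 | 0.18 |
| 1.5 | 0.088 | 0.91 | 0.90 | 6.93 | 0.44 |
| 2 | 0.016 | 0.98 | 0.98 | 31.5 | 0.72 |

To see the effect on the safe set, take $q=2$, $T=0$, exact observations and a simulator that is independent of the system. The single-task model admits no distant input. The multi-task model admits $z$ whenever $\pm0.984f_2(z)+0.5\le0$, with the sign of the learned correlation. This is the case for 31% of the distant inputs, and half of the admitted inputs violate the constraint.

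## 7. Conclusion and Outlook

Single-task safety does not carry over to a multi-task model with a learned correlation matrix. Although the diagonal is fixed, the correlation acts as a scale parameter and removes the safety margin. We quantified the resulting overconfidence sharply, identified the learned matrix, showed that computing it is NP-hard, and gave a bound that retains the margin.

Our analysis assumes that the simulators are evaluated wherever the real system is, and it covers noise only for two tasks. Theorem 8 requires fixed training inputs, such as an initial design in a known safe set. Extending it to noisy and adaptively chosen evaluations is the natural next step.

## References

- P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.*, 237, 2000.
- C. Améndola and P. Zwiernik. Likelihood geometry of correlation models. *Le Matematiche*, 76, 2021.
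- E. Bonilla, K. Chai, and C. Williams. Multi-task Gaussian process prediction. *NeurIPS*, 2007.
- A. Capone, A. Lederer, and S. Hirche. Gaussian process uniform error bounds with unknown hyperparameters for safety-critical applications. *ICML*, 2022.
- C. Fiedler, J. Menn, L. Kreisköther, and S. Trimpe. On safety in safe Bayesian optimization. arXiv:2403.12948, 2024.
- C. Hvarfner, S. Daulton, M. Balandat, and E. Bakshy. Pitfalls and remedies for multi-task Bayesian optimization. arXiv:2607.09073, 2026.
- T. Karvonen, G. Wynne, F. Tronarp, C. Oates, and S. Särkkä. Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. *SIAM/ASA J. Uncertain. Quantif.*, 8, 2020.
- M. Kennedy and A. O'Hagan. Predicting the output from a complex computer code when fast approximations are available. *Biometrika*, 87, 2000.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28, 2000.
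- D. Lewandowski, D. Kurowicka, and H. Joe. Generating random correlation matrices based on vines and extended onion method. *J. Multivariate Anal.*, 100, 2009.
- C.-Y. Li, O. Duennbier, M. Toussaint, B. Rakitsch, and C. Zimmer. Global safe sequential learning via efficient knowledge transfer. *TMLR*, 2025.
- J. Lübsen and A. Eichler. An analysis of safety guarantees in multi-task Bayesian optimization. arXiv:2503.08555, 2025.
- J. Lübsen, C. Hespe, and A. Eichler. Towards safe multi-task Bayesian optimization. *L4DC*, 2024. arXiv:2312.07281.
- N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.
- Y. Sui, A. Gotovos, J. Burdick, and A. Krause. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.
- K. Swersky, J. Snoek, and R. Adams. Multi-task Bayesian optimization. *NeurIPS*, 2013.
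- H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.*, 109, 1963.
- H. Zhang. Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.*, 99, 2004.
- P. Zwiernik, C. Uhler, and D. Richards. Maximum likelihood estimation for linear Gaussian covariance models. *J. R. Stat. Soc. B*, 79, 2017.

## Appendix A. Proof of Lemma 2

We have $\det\Sigma=v\det\Gamma$ and $\Sigma^{-1}=\operatorname{diag}(0,\Gamma^{-1})+aa^T/v$. Given $\Gamma$, the posterior density of $b$ is therefore proportional to $v^{\eta-1-n/2}e^{-n\kappa/2}$ on $\{v>0\}$. Further supplementary observations contribute a factor that depends only on $\Gamma$. We condition on $\Gamma$ and on all entries of $b$ except the coefficient $b_t$ of task $t$, and prove the bound for this conditional law.

Since $\Gamma$ has unit diagonal, $v=V-(b_t-b^0)^2$ for constants $V>0$ and $b^0$. The form $a^TSa$ is quadratic in $b_t$ with leading coefficient $S_{tt}$. Hence $a^TSa+S_{tt}v$ is affine in $b_t$, and it is positive at both endpoints $b^0\pm\sqrt V$. Substituting $b_t=b^0+\sqrt V\tanh y$ gives

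$$J:=\kappa+S_{tt}=B\cosh y\,\cosh(y-2y_0)=\tfrac B2\big(\cosh2y_0+\cosh(2y-2y_0)\big)$$

for some $B>0$ and $y_0\in\mathbb R$. The density of $y$ is

$$\pi(y)\propto(\cosh y)^{n-2\eta}e^{-nJ(y)/2}.$$

After a reflection, we may assume $y_0\ge0$. The function $J$ is symmetric about $y_0$ and increases to its right. Moreover, $\pi(y_0-h)\le\pi(y_0+h)$ for $h\ge0$.

If $J(y_0)\ge1-\varepsilon$, the event has probability zero. Otherwise, choose $y_0<y_1<y_2$ with $J(y_1)=1-\varepsilon$ and $J(y_2)=1-\varepsilon/2$. On $[y_0,y_2]$ we have $(\log J)'\le2\tanh y$, so

$$(\log\pi)'\ge(n-2\eta-nJ)\tanh y\ge D\tanh y,\qquad D=n\varepsilon/2-2\eta>0 .$$

Thus $\pi/\cosh^D$ is nondecreasing on this interval. With $U(y)=\int_0^y\cosh^Dh\,\mathrm dh$, we obtain

$$\mathbb P(J\le1-\varepsilon)\le2\,\frac{\int_{y_0}^{y_1}\pi}{\int_{y_0}^{y_2}\pi}\le2\,\frac{U(y_1)}{U(y_2)} .$$

Convexity gives $\log\cosh h\le(h/y)\log\cosh y$ for $0\le h\le y$, so $U(y)\le y\cosh^Dy/(D\log\cosh y)$. Concavity of $\tanh$ gives $\log\cosh y\ge\frac y2\tanh y$. Together, these yield

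$$(\log U)'\ge\tfrac D2\tanh y\ge\tfrac D4(\log J)' .$$

Integrating over $[y_1,y_2]$ gives $U(y_2)/U(y_1)\ge\big(\frac{1-\varepsilon/2}{1-\varepsilon}\big)^{D/4}\ge e^{D\varepsilon/8}$, which is the claim. ∎

## Appendix B. Proof of Lemma 3

Fix $\varepsilon>0$. By (5), $0\le\hat k_0-\tau\hat k$ everywhere, and $\hat k_0-\tau\hat k\le\varepsilon\hat k$ outside a ball. Let $\hat k''$ be the restriction of $\hat k_0-\tau\hat k$ to this ball. Then

$$k_0=k'+k'',\qquad \tau k\preceq k'\preceq(\tau+\varepsilon)k. \tag{8}$$

Write $\boldsymbol f=\boldsymbol f'+\boldsymbol f''$ with independent GPs of kernels $Rk'$ and $Rk''$, and accordingly $Y=Y'+Y''$.

All spectral moments of $k''$ are finite, so $\boldsymbol f''$ is smooth. Let $\chi$ be a smooth, compactly supported function that equals one on $\mathcal X_0$. The reproducing kernel Hilbert space (RKHS) of $k$ is the Sobolev space of order $\nu+d/2$, and hence $\mathbb E\|\chi f_t''\|_k^2<\infty$. Since kernel interpolants have minimal norm, every choice of inputs satisfies

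$$(Y''^TK^{-1}Y'')_{tt}\le\|\chi f_t''\|_k^2. \tag{9}$$

Given $\boldsymbol f''$, each input is determined by earlier values of $\boldsymbol f'$ and independent randomness. The standardized errors (2) of $\boldsymbol f'$, computed with its true kernel $k'$, are therefore independent $\mathcal N(0,R)$ vectors. Hence $Y'^TK'^{-1}Y'/n\to R$ almost surely.

By (8), $\tau K'^{-1}\preceq K^{-1}\preceq(\tau+\varepsilon)K'^{-1}$. Together with (9) and the triangle inequality, this shows that for each $w\in\mathbb R^u$ all limit points of $w^TSw$ lie between $\tau w^TRw$ and $(\tau+\varepsilon)w^TRw$. Let $\varepsilon\to0$. ∎

## Appendix C. Proof of Theorem 5

Write $\rho=\Sigma_{12}$ and $\tau_\pm=\tau(1\pm r)$. We first show that the negative log likelihood, shifted and divided by a diverging factor, converges to

$$\Psi(\rho)=\Psi_+(1+\rho)+\Psi_-(1-\rho),\qquad \Psi_\pm'(w)=c_\alpha w^{\alpha-2}(w-\tau_\pm),\quad c_\alpha>0 .$$

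The convergence will be uniform on compact subsets of $(-1,1)$, and the normalized functions will be uniformly large near $\pm1$. Laplace's method then shows that the hyperposterior concentrates on the minimizers of $\Psi$ in the support of the hyperprior.

In case (a), these properties follow from (4) and Lemma 3, with $\Psi_\pm(w)=\log w+\tau_\pm/w$.

**The determinant in case (b).** Let $\tilde K=K/\varsigma^2$ and $\mathcal I(w)=\log\det(I+w\tilde K)$ for $w>0$. On the RKHS $\mathcal H$ of $k$ over the cube, define

$$\mathcal T=\mathbb E[k_x\otimes k_x],\qquad \mathcal T_n=\frac1n\sum_ik_{x_i}\otimes k_{x_i},$$

where $k_x=k(\cdot,x)$. With $h=wn/\varsigma^2$, we have $\mathcal I(w)=\log\det(I+h\mathcal T_n)$. By Widom (1963), the $j$th eigenvalue of $\mathcal T$ is asymptotic to a positive multiple of $j^{-1/\alpha}$. Thus $\log\det(I+h\mathcal T)\sim D_nw^\alpha$, where $D_n$ is a positive multiple of $n^\alpha$.

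The difference between the two log determinants is $\log\det(I+E)$, where

$$E=\sum_i\big(\phi_i\otimes\phi_i-\mathbb E[\phi_i\otimes\phi_i]\big),\qquad \phi_i=\sqrt{h/n}\,(I+h\mathcal T)^{-1/2}k_{x_i}.$$

The Gagliardo–Nirenberg inequality $\|g\|_\infty\le C\|g\|_{L^2}^{1-\alpha}\|g\|_{\mathcal H}^\alpha$ gives

$$\|\phi_i\|^2=\tfrac hn\sup\big\{g(x_i)^2:\|g\|_{\mathcal H}^2+h\|g\|_{L^2}^2\le1\big\}=O(n^{\alpha-1}).$$

By independence, $\mathbb E(\operatorname{tr}E)^2$ and $\mathbb E\|E\|_{\rm HS}^2$ are $O(n^{2\alpha-1})$. Since $I+E\succeq(1+h\|\mathcal T\|)^{-1}I$, every eigenvalue $e$ of $E$ satisfies $0\le e-\log(1+e)\le Ce^2\log n$. Therefore $\log\det(I+E)=o_{\mathbb P}(n^\alpha)$, and $\mathcal I(w)/D_n\to w^\alpha$. By concavity, also $\mathcal I'(w)/D_n\to\alpha w^{\alpha-1}$.

**The quadratic term in case (b).** Let $\boldsymbol y_\pm$ be the sum and the difference of the two observation vectors, divided by $\sqrt2\varsigma$. Under the model, they are independent with covariances $I+(1\pm\rho)\tilde K$. Up to a constant, twice the negative log likelihood is therefore $\sum_\pm(\mathcal I+Z_\pm)(1\pm\rho)$, where

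$$Z_\pm(w)=\boldsymbol y_\pm^TM_w\boldsymbol y_\pm,\qquad M_w=(I+w\tilde K)^{-1}-(I+\tilde K)^{-1}.$$

The true covariances are $I+(1\pm r)\tilde K_0\preceq2(I+\tilde K)$, with $\tilde K_0=K_0/\varsigma^2$. We have $\operatorname{tr}(I+w\tilde K)^{-1}=n-w\mathcal I'(w)$. Taking expectations in (9) bounds $\operatorname{tr}(K^{-1}K'')$ by a constant $C_\varepsilon$, so (8) gives

$$\tau\mathcal I'(w)\le\operatorname{tr}\big[(I+w\tilde K)^{-1}\tilde K_0\big]\le(\tau+\varepsilon)\mathcal I'(w)+C_\varepsilon/w .$$

Given the inputs, the mean of $Z_\pm(w)/D_n$ thus converges to $\alpha(\tau_\pm w^{\alpha-1}-w^\alpha)$ plus a constant. As $M_w$ is semidefinite, the conditional variance of $Z_\pm(w)$ is at most

$$8\operatorname{tr}\big[(M_w(I+\tilde K))^2\big]\le8(1-w)^2\mathcal I'(w)/w=O_{\mathbb P}(D_n).$$

This proves pointwise convergence, with $\Psi_\pm(w)=(1-\alpha)w^\alpha+\alpha\tau_\pm w^{\alpha-1}$. The functions $\mathcal I$ and $Z_\pm$ are monotone and have continuous limits, so the convergence is locally uniform. For $w\le w_0$ we have $(\mathcal I+Z_\pm)(w)\ge Z_\pm(w_0)$, and the limit of $Z_\pm(w_0)/D_n$ diverges as $w_0\to0$. This controls the endpoints.

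**The minimizers.** For $\rho>0$ we have $\Psi(-\rho)\ge\Psi(\rho)$, with equality exactly when $r=0$. Put $p=2-\alpha>1$. Dividing $\Psi'(\rho)$ by $c_\alpha[(1+\rho)^{-p}+(1-\rho)^{-p}]$ gives

$$H(\rho)=\rho-\tau r-(1-\tau)\tanh(p\operatorname{artanh}\rho).$$

With $\rho=\tanh y$, the derivative of $\tanh(p\operatorname{artanh}\rho)$ equals $p\cosh^2y/\cosh^2(py)$, which decreases strictly for $y>0$. Hence $H$ is strictly convex on $[0,1)$. Moreover,

$$H(0)=-\tau r,\qquad H'(0)=1-(1-\tau)p,\qquad H(1^-)=\tau(1-r)>0 .$$

The unique minimizer of $\Psi$ on $[0,1)$ is thus the largest zero of $H$. For $r=0$, it is positive exactly when $H'(0)<0$. For $r>0$, it exceeds $r$ because $H(r)<0$.

As $\tau\to0$, $H$ becomes negative at every point of $(0,1)$, so $\rho_*\to1$. Equation (7) then reads $1-\rho_*=\tau(1-r)+O((1-\rho_*)^p)$, which gives the last claim. ∎

## Appendix D. Proof of Theorem 6

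Let $\bar\Sigma=\Sigma/\tau$, which has diagonal $1+\theta$. Let $\lambda_1\ge\dots\ge\lambda_u$ be the eigenvalues of $A=R^{-1/2}\bar\Sigma R^{-1/2}$. After subtracting a constant,

$$L(\Sigma)=\sum_i\psi(\lambda_i),\qquad \psi(x)=\log x+1/x-1\ge0 .$$

The sublevel sets are compact, so minimizers exist. From $\psi'(x)=(x-1)/x^2$ we obtain $\psi(x)\ge(x-1)^2/(2X^2)$ on $(0,X]$ for any $X\ge1$. For $x\ge1$ we also obtain $\psi(x)\le(x-1)^2/2$.

**(a)** We have $L(R)=u\psi(1+\theta)\le u\theta^2/2<\psi(2)$. Every minimizer therefore lies in the convex set $\{\Sigma\prec2S\}$. On this set, the second derivative of $L$ in a symmetric direction $\Delta\neq0$ is

$$\operatorname{tr}\big[\Sigma^{-1}\Delta\Sigma^{-1}\Delta\Sigma^{-1}(2S-\Sigma)\big]>0,$$

as observed by Zwiernik et al. (2017). The claim follows.

**(b)** Put $M=\theta u$. Below, $c$ and $C$ are positive constants that depend only on $\Lambda$. We choose $C_0$ last, which makes $M$ large and $\zeta$ small.

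*Step 1: Only one eigenvalue is large.* The matrix $\tau R+(1-\tau)ss^T\in\mathcal C$ has the value $\psi(1+\theta Q(s))$. With $Q_*=\min Q$, it follows that

$$L(\Sigma)\le\psi(1+\theta Q_*)+\varepsilon\le L_0:=1+\log(2\Lambda M). \tag{10}$$

Taking traces gives $M=\operatorname{tr}[R(A-I)]\le\Lambda\sum_i(\lambda_i-1)_+$. By the Cauchy–Schwarz inequality, the eigenvalues up to $2$ contribute at most $\sqrt{8uL_0}$ to this sum. This is at most $M/(2\Lambda)$, because $M\ge C_0\sqrt{u\log u}$.

Let $B=\sum_{i\ge2}\psi(\lambda_i)$. Since $\psi(2)>1/6$, at most $1+6B$ eigenvalues exceed $2$. Hence $\lambda_1>2$ and $\lambda_1(1+6B)\ge M/(2\Lambda)$. Combining this with $\log\lambda_1-1+B\le L_0$ gives

$$B\le2+\log(4\Lambda^2)+\log(1+6B).$$

Therefore $B\le C$ and $\lambda_1\ge cM$. All other eigenvalues lie in $[c,C]$, and $\sum_{i\ge2}(\lambda_i-1)^2\le CB$.

*Step 2: The large component is nearly a sign vector.* By Step 1,

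$$\bar\Sigma=R+zz^T+E,\qquad z^TR^{-1}z=\lambda_1-1,\qquad \|E\|_F\le C\sqrt B .$$

The diagonal gives $z_i^2=\theta-E_{ii}$. Choose signs $s_i$ with $s_iz_i\ge0$. Then $|z_i-\sqrt\theta s_i|\le|E_{ii}|/\sqrt\theta$, and so

$$|z-\sqrt\theta s|\le C\sqrt{B/\theta}=C\zeta\sqrt{BM}. \tag{11}$$

Since $\theta Q(s)\ge M/\Lambda$, this implies $|\log\lambda_1-\log(1+\theta Q(s))|\le C\zeta\sqrt B$. For $x\ge2$, the slope of $\psi$ with respect to $\log x$ lies in $[1/2,1]$. Hence (10) yields

$$B+\frac12\log\frac{1+\theta Q(s)}{1+\theta Q_*}\le C\zeta\sqrt B+\varepsilon .$$

Both terms on the left are nonnegative, so $\sqrt B\le C\xi$ and $Q(s)\le(1+C\xi^2)Q_*$. By (11) and $\zeta M=\sqrt u\ge1$, also $\|\bar\Sigma-R-\theta ss^T\|_F\le C\zeta\xi M$. Multiplying by $\tau$ gives the stated bound.

*Step 3: The margin.* Let $w$ be the first column of $R^{-1/2}$, with coordinates $w_i$ in an orthonormal eigenbasis of $A$. Then

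$$\kappa(\Sigma)=\frac{(\Sigma^{-1}S\Sigma^{-1})_{11}}{(\Sigma^{-1})_{11}}=\frac{w^TA^{-2}w}{w^TA^{-1}w}.$$

This is an average of the numbers $1/\lambda_i$ with weights $w_i^2/\lambda_i$. The first weight is at most $C/M\le C\zeta$, and $|1/\lambda_i-1|\le C\xi$ for $i\ge2$.

It remains to bound the total weight $(\bar\Sigma^{-1})_{11}$ from below. Write $z=[z_1,\tilde z^T]^T$ and put $g=[1,-z_1\tilde z^T/|\tilde z|^2]^T$. Then $g^Tz=0$, and (11) gives $|g|\le C$. Consequently,

$$(\bar\Sigma^{-1})_{11}\ge\frac1{g^T\bar\Sigma g}=\frac1{g^T(R+E)g}\ge c .$$

Thus $|\kappa(\Sigma)-1|\le C\xi$. ∎

## Appendix E. Proof of Corollary 7

For some $c_0>0$, it is NP-hard to approximate the maximum cut of a cubic graph within the factor $1-c_0$ (Alimonti and Kann, 2000). Let $G$ be the adjacency matrix of such a graph on $u$ vertices. For a rational constant $h\in(0,1/6]$, put $R=I-hG$ and $\varepsilon_0=h^2$.

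Then $R\in\mathcal C$, $\frac12I\preceq R\preceq2I$ and $R^{-1}=I+hG+h^2G^2R^{-1}$. It follows that

$$0\le Q(s)-(1+3h)u+4h\operatorname{cut}(s)\le18h^2u .$$

For fixed $\tau$ and large $u$, Theorem 6(b) applies to any $\varepsilon_0$-minimizer $\Sigma$. Its sign vector misses the maximum cut by at most $Chu+O(1)$ edges, with an absolute constant $C$.

Moreover, $\|\Sigma-S-(1-\tau)ss^T\|_F^2=O(u)$. Some row of $\Sigma-S$ therefore has the signs of $\pm s$ in all but $O(1)$ positions. We try the sign patterns of all rows and keep the best cut. Since the maximum cut is at least $3u/4$, a sufficiently small $h$ gives the factor $1-c_0$.

For the sampling statement, let $\Sigma_*$ minimize $L$ and put $t=u^{-2}$. By Step 1 above, $\Sigma_*\succeq c\tau I$. For $\Sigma\in(1-t)\Sigma_*+t\,\mathcal C$, concavity of $\log\det$ and the inequality $\Sigma\succeq(1-t)\Sigma_*$ give $L(\Sigma)\le L(\Sigma_*)+O(tu)$. For $\eta=1$, this set has prior mass $t^{u(u-1)/2}\ge u^{-u^2}$. With $n=u^3$, we obtain

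$$\Pi_n\big(L>L(\Sigma_*)+\varepsilon_0\big)\le u^{u^2}\exp\big(-u^3(\varepsilon_0-O(1/u))/2\big)\to0 .$$

An approximate sampler would thus produce an $\varepsilon_0$-minimizer with probability at least $1/2-o(1)$. Repeating it and keeping the best cut gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## Appendix F. Proof of Theorem 8

Let $b_0$ and $v_0\le1$ be the quantities of Section 2.2 for $\Sigma=R$. Then $f_1=b_0^T[f_2,\dots,f_u]^T+\sqrt{v_0}\,g$, where $g$ has the kernel $k_0$ and is independent of the supplementary tasks. With $\boldsymbol g=[g(x_i)]_{i=1}^n$,

$$f_1(x)-\hat\mu(x)=\sqrt{v_0}\,\big[g(x)-\boldsymbol k(x)^TK^{-1}\boldsymbol g-\boldsymbol d(x)^TW^{-1}F^TK^{-1}\boldsymbol g\big].$$

Given the supplementary tasks, the bracket is a linear combination of values of $g$. Its variance is at most its variance under $k$, which is $\sigma_n^2(x)+\boldsymbol d(x)^TW^{-1}\boldsymbol d(x)$. By a union bound, the claimed inequalities hold with $v_0$ in place of $\bar v$, with probability at least $1-\delta/2$. It remains to show that $\mathbb P(v_0>\bar v)\le\delta/2$.

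We use Lemma 1 of Laurent and Massart (2000). For a centered Gaussian vector $Z$ with covariance $A\preceq I$, it implies that each of the bounds

$$|Z|^2\le\big(\sqrt{\operatorname{tr}A}+\sqrt{2\ell}\big)^2,\qquad |Z|^2\ge\operatorname{tr}A-2\sqrt{\ell\operatorname{tr}A}$$

fails with probability at most $e^{-\ell}=\delta/4$.

Take $A=K^{-1/2}K_0K^{-1/2}\preceq I$ and $N=\operatorname{tr}A$. The first bound, applied to $K^{-1/2}\boldsymbol y$, gives $\sqrt N\ge\sqrt{nS_{11}}-\sqrt{2\ell}$.

Let $P$ project onto the orthogonal complement of the columns of $K^{-1/2}F$. The numerator in the definition of $\bar v$ equals $v_0|PK^{-1/2}\boldsymbol g|^2$. Given $F$, the covariance $PAP$ has a trace between $N-u$ and $N$. By the second bound, the numerator is therefore at least $v_0(N-u-2\sqrt{\ell N})$.

If $n_{\rm eff}>0$, then $\sqrt{nS_{11}}-\sqrt{2\ell}\ge\sqrt\ell$. The function $N-2\sqrt{\ell N}$ increases for $N\ge\ell$, so

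$$N-u-2\sqrt{\ell N}\ge nS_{11}-(2+2\sqrt2)\sqrt{\ell\,nS_{11}}-u\ge n_{\rm eff}.$$

Hence $v_0\le\bar v$ whenever both bounds hold. If $n_{\rm eff}\le0$, then $\bar v=1\ge v_0$.

For the last claim, the numerator of $\bar v$ equals $n/(S^{-1})_{11}$. Lemma 3 thus gives $\bar v\to v_0$ and $\|W^{-1}\|=O(1/n)$ almost surely. Since $\mathbb E|\boldsymbol d(x)|^2\le(u-1)\sigma_n^2(x)$ and $\sigma_R^2(x)=v_0\sigma_n^2(x)$, the ratio $\hat\sigma(x)/\sigma_R(x)$ tends to one in probability. ∎
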